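# Relaxed Barrier Function Based Model Predictive Control Is Nearly Optimally Robust Without a Disturbance Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large a disturbance nominal relaxed barrier function based MPC tolerates before it violates a constraint. Suppose that some causal controller, designed for known symmetric and possibly time-varying disturbance sets, satisfies the constraints at an excess cost $\Delta$. We prove that the barrier controller, which does not know these sets, satisfies the constraints under all persistent disturbances from the sets scaled down by $500(\nu T+\Delta/\varepsilon)\sqrt{\ln(2qT)}$. Here $q$ is the number of constraints per stage, $\nu$ their total recentering weight, $\varepsilon$ the barrier weight, and $T$ the nominal settling time. The horizon has to exceed $T$ only by a logarithmic factor. Up to the term $\sqrt{\ln(2qT)}$ and a constant, no controller that is ignorant of the sets has a better guarantee. Around the set point, we obtain a factor that does not depend on $T$.

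## I. Introduction

Model predictive control (MPC) is valued mainly because it respects constraints. Its nominal form does so only in the absence of disturbances: once the closed loop touches a state constraint, an arbitrarily small disturbance causes a violation. Robust MPC removes this defect by min-max optimization, tubes, or disturbance feedback [1–3]. These designs need a disturbance set, which is often poorly known. Results on the inherent robustness of nominal MPC [4, 5] need no such set. However, they guarantee only some positive margin and do not relate it to what a robust design could achieve.

Barrier function based MPC [6] keeps a distance from the constraints without referring to disturbances. Feller and Ebenbauer [7] relaxed the barrier and obtained a globally defined, globally stabilizing feedback. They left a thorough analysis of its robustness and performance open, together with less conservative conditions for constraint satisfaction. Later work established input-to-state stability [8], stability under truncated optimization [9], robust stability under model uncertainty [10], and a variant with hard input constraints [11]. Distances to the constraint boundary and local incremental stability are studied in [12]. For a different relaxation, [13] bounds the cumulative violation under unbounded disturbances. None of these results compares the tolerated disturbances with those of the best robust controller. Competitive control [14–16] does compare with an optimal controller, but with respect to cost, and its constrained version [17] uses a known disturbance set.

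In this paper, we carry out this comparison for the controller of [7], without modifying it. We show that it maintains a tube around its nominal trajectory (Section IV-A). We then show that this tube accommodates an explicit fraction of whatever any causal controller can handle (Sections IV-B and IV-C). The guarantee holds for all symmetric disturbance sets at once, and for initial states arbitrarily close to the boundary of the feasible set. An example shows that it is optimal up to the square root of a logarithm (Section V). Around the set point, the time scales of the plant drop out of the factor (Section IV-D).

The proofs draw on three classical ideas. Lemmas 1 and 5 adapt the simplex bound for analytic centers [18, 19]. Lemma 6 uses signs of Gaussian projections, as in [20]. What is new there is a causal choice of these signs, against which feedback has zero mean effect. The Appendix follows the Hankel argument of [21].

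We write $\|z\|_M^2=z^\top Mz$ and use $|\cdot|$ for the Euclidean norm. The symbol $\top$ denotes transposition, while a superscript $T$ is a power. Closed-loop quantities carry time arguments, and other sequences carry subscripts.

## II. Problem Setup

We consider the system
$$x(k+1)=Ax(k)+Bu(k)+w(k),\qquad x(0)=x_0, \tag{1}$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$, and $(A,B)$ stabilizable. The pair $z=(x,u)$ has to stay in
$$\mathcal Z=\mathcal X\times\mathcal U=\{z:\ s_i(z):=1-c_iz\ge0,\ i=1,\dots,q\},$$
where $\mathcal X$ and $\mathcal U$ are compact polytopes with the origin in their interior. In particular, $q\ge4$. We call $s_i$ a *slack*, and we call a sequence in $\mathcal Z$ *admissible*. The stage cost is $\ell(z)=\|z\|_M^2$ with $M=\operatorname{diag}(Q,R)\succ0$.

We use weight recentering as in [7]. Fix $\omega_i\ge1$ with $\sum_i\omega_ic_i=0$ and put $\nu=\sum_i\omega_i$. If the constraints come in symmetric pairs, one can take $\nu=q$. Since $\sum_i\omega_is_i(z)=\nu$, we have
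$$\sum_i\omega_i|c_iz|\le2\nu,\qquad \sum_i\omega_i(c_iz)^2\le\nu^2\qquad\text{for all }z\in\mathcal Z. \tag{2}$$
For a barrier weight $\varepsilon>0$ and a relaxation parameter $\delta\in(0,\frac12]$, let
$$b(s)=\begin{cases}-\ln s,&s>\delta,\\ \frac12\big((s-2\delta)^2/\delta^2-1\big)-\ln\delta,&s\le\delta,\end{cases}$$
and define $\hat B(z)=\sum_i\omega_ib(s_i(z))$ and $\psi=\ell/\varepsilon+\hat B$. Both functions are convex and vanish at the origin together with their gradients. Moreover,
$$\nabla^2\psi(z)=\frac2\varepsilon M+\sum_i\frac{\omega_ic_i^\top c_i}{\max\{s_i(z),\delta\}^2}. \tag{3}$$
With $H=\nabla^2\psi(0)$ and $H_\delta=\frac2\varepsilon M+\delta^{-2}\sum_i\omega_ic_i^\top c_i$, this gives
$$\tfrac2\varepsilon M\preceq\nabla^2\psi(z)\preceq H_\delta\preceq\delta^{-2}H. \tag{4}$$

A *plan from $x$ at time $t$* is a square-summable sequence $(z_k)_{k\ge t}$ with $x_t=x$ and $x_{k+1}=Ax_k+Bu_k$. For sequences we write $J(z)=\sum_k\ell(z_k)$ and $\Psi(z)=\sum_k\psi(z_k)$. The infimum of $J$ over admissible plans from $x$ is denoted by $J^*(x)$.

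Let $F(x)$ be the minimum of $\frac12\sum_k\|z_k\|_{H_\delta}^2$ over plans from $x$. This quadratic function is obtained from a Riccati equation. The controller solves
$$V_N(x)=\min_{u_0,\dots,u_{N-1}}\ \sum_{k=0}^{N-1}\psi(x_k,u_k)+F(x_N) \tag{5}$$
along the undisturbed dynamics from the measured state $x$, and applies the first input $\kappa_N(x)$. Up to division by $\varepsilon$, this is the scheme of [7, Theorem 5] with normalized constraint rows. Since $\psi(z)\le\frac12\|z\|_{H_\delta}^2$, shifting the minimizer gives the usual inequality
$$V_N(Ax+B\kappa_N(x))\le V_N(x)-\psi(x,\kappa_N(x))\qquad\text{for all }x. \tag{6}$$
By *the closed loop* we mean (1) with $u(k)=\kappa_N(x(k))$. By *a controller* we mean any sequence of maps $(x(0),\dots,x(k))\mapsto u(k)$.

## III. Preliminary Results

### A. The Nominal Trajectory

By (4), $\Psi$ has a unique minimizer among the plans from $x$, which we call the *optimal plan*. It is characterized by
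$$\sum_k\nabla\psi(z_k)^\top h_k=0\qquad\text{for every plan $h$ from }0. \tag{7}$$
Tails of optimal plans are optimal. Let $\bar z$ be the optimal plan from $x_0$ at time $0$, and put $\bar s_{k,i}=s_i(\bar z_k)$. Let $\|x\|_P^2$ and $K$ be the value function and gain of the linear quadratic regulator (LQR) with stage cost $\|z\|_H^2$, and put $A_K=A+BK$.

**Assumption 1.** The parameters and the integer $T\ge1$ satisfy the following conditions.

- **A1:** $\bar s_{k,i}\ge2\delta$ for all $k$ and $i$.
- **A2:** $\sum_{k\ge T}\|\bar z_k\|_H^2\le10^{-4}$, and $\|(A_K)^Tx\|_P\le\frac14\|x\|_P$ for all $x$.
- **A3:** $N\ge T\log_2\big((30nT)^3/\delta\big)$.

These conditions involve nominal data only. Condition A2 says that $T$ is a settling time, and it holds for every sufficiently large $T$. The next lemma shows that A1 can be met from every strictly feasible initial state, with $\delta$ proportional to the feasibility margin.

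**Lemma 1.** *Suppose that some plan $z'$ from $x_0$ has all slacks at least $\sigma>0$ and vanishes from time $T'\ge1$ on. Then A1 holds whenever $2\delta(\nu T'+J(z')/\varepsilon)\le\sigma$.*

*Proof.* Put $\lambda_{k,i}=-b'(\bar s_{k,i})>0$. On both branches of $b$ we have $\lambda_{k,i}\bar s_{k,i}\le1$. Apply (7) with $h=z'-\bar z$. By convexity, the terms with $k\ge T'$ are nonpositive, and each earlier term is at most $\ell(z'_k)/\varepsilon+\nu-\sigma\sum_i\lambda_{k,i}$. For $k<T'$, this yields $\lambda_{k,i}\le(\nu T'+J(z')/\varepsilon)/\sigma\le1/(2\delta)$, that is, $\bar s_{k,i}\ge2\delta$.

For $k\ge T'$, recentering shows that the $k$-th term is at most $-\sum_i\omega_i(\lambda_{k,i}-1)(1-\bar s_{k,i})$, and each of these products is nonnegative. If $\bar s_{k,i}<2\delta$, the corresponding product exceeds $1/(2\delta)-2$. On the other hand, $-b'$ is convex, so Jensen's inequality gives $\sum_i\omega_i\lambda_{0,i}\ge\nu$. The terms with $k<T'$ can also be written, using recentering for $z'_k$, as at most
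$$\ell(z_k')/\varepsilon+\nu-\sum_i\omega_i\lambda_{k,i}s_i(z'_k).$$
For these $k$ we already know $\bar z_k\in\mathcal Z$. Let $\nu_{\rm x}$ and $\nu_{\rm u}$ be the total weights of the state rows and the input rows, each group being recentered separately. On the state rows, $\lambda_{k,i}=1/\bar s_{k,i}\ge1/\nu_{\rm x}$ and $\sum\omega_is_i(z_k')=\nu_{\rm x}$, and likewise on the input rows. Hence the last sum in the display is at least $2$. The terms with $k<T'$ therefore add up to at most $\nu T'+J(z')/\varepsilon-2\le1/(2\delta)-2$, because $\sigma\le1$. This contradicts (7). ∎

### B. Sensitivity of Optimal Plans

From now on, Assumption 1 is in force. Put $\hat s_{k,i}=\bar s_{k,i}$ for $k<T$ and $\hat s_{k,i}=1$ for $k\ge T$. Define
$$H_k=\frac2\varepsilon M+\sum_i\frac{\omega_ic_i^\top c_i}{\hat s_{k,i}^2},\qquad \langle d,d'\rangle_t=\sum_{k\ge t}d_k^\top H_kd'_k,$$
with associated norm $\|d\|_t$. This norm bounds relative changes of the slacks:
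$$|c_id_k|/\hat s_{k,i}\le\|d_k\|_{H_k}\le\|d\|_t\qquad(k\ge t). \tag{8}$$
Let $|x|_t$ be the least norm of a plan from $x$ at time $t$. The minimizing plan is orthogonal to all plans from $0$ at time $t$, and it follows the LQR at all times $k\ge T$. In particular, $|x|_t=\|x\|_P$ for $t\ge T$.

**Definition 1.** A plan $z$ at time $t$ is *$\rho$-regular* if $|s_i(z_k)/\hat s_{k,i}-1|\le\rho$ for all $k\ge t$ and all $i$.

By A2, $\bar z$ is $0.01$-regular. By A1 and (3), every $0.1$-regular plan satisfies
$$H_k/1.21\preceq\nabla^2\psi(z_k)\preceq H_k/0.81. \tag{9}$$

**Lemma 2.** *The optimal plan, as a square-summable sequence, depends continuously on the initial state. If the optimal plans $z,z'$ from $x,x'$ at time $t$ are $0.1$-regular, then*
$$\|z'-z\|_t\le1.03\,|x'-x|_t.$$
*If in addition $t\ge T$, then $\|z'-z\|_{t+T}\le\frac12\|z'-z\|_t$.*

*Proof.* Let $d=z'-z$ and $\tilde H_k=\int_0^1\nabla^2\psi(z_k+\lambda d_k)\,d\lambda$. Subtracting the two instances of (7) gives $\sum_kd_k^\top\tilde H_kh_k=0$ for every plan $h$ from $0$. Thus $d$ minimizes $\sum_k\|\cdot\|_{\tilde H_k}^2$ among the plans from $x'-x$. By (4), $\frac2\varepsilon J(d)\le\delta^{-2}\|x'-x\|_P^2$, which proves continuity.

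In the regular case, (9) gives $0.8H_k\preceq0.97\tilde H_k\preceq1.2H_k$. Write $d=r+h$, where $r$ is the least-norm plan from $x'-x$. Then
$$\|h\|_t^2=\langle d,h\rangle_t=\sum_kd_k^\top(H_k-0.97\tilde H_k)h_k\le\tfrac15\|d\|_t\|h\|_t .$$
Together with $\|d\|_t^2=\|r\|_t^2+\|h\|_t^2$, this yields $\|d\|_t^2\le\frac{25}{24}\|r\|_t^2$. For $t\ge T$, A2 gives $\|d\|_{t+T}\le\frac14\|r\|_t+\|h\|_t\le\frac12\|d\|_t$. ∎

The following lemma accounts for the finite horizon. Put $e=1/(200\,T(2n+1)^3)$.

**Lemma 3.** *Let the optimal plan $z$ from $x$ at time $t$ be $0.09$-regular with $\|z\|_{t+T}\le\sqrt T$. Then $V_N(x)\le\Psi(z)+0.32e^2$, and every plan $z'$ from $x$ with $\Psi(z')\le V_N(x)$ satisfies $\|z'-z\|_t\le e$. Moreover, $\tilde u=\kappa_N(x)-u_t$ satisfies*
$$\|(0,\tilde u)\|_{H_t}^2+|B\tilde u|_{t+1}^2\le e^2. \tag{10}$$

*Proof.* Let $j=\lfloor N/T\rfloor-1$. By A3,
$$2^j\ge\frac{(30nT)^3}{4\delta}\ge\frac{1.25\sqrt T}{\delta e}.$$
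At times $\ge T$ the zero plan is optimal and $0$-regular. Comparing the tails of $z$ with it by Lemma 2 gives
$$\|x_{t+N}\|_P\le\|z\|_{t+(j+1)T}\le2^{-j}\sqrt T\le0.8\,\delta e .$$
Since $F(\cdot)\le\|\cdot\|_P^2/(2\delta^2)$, inserting the first $N$ inputs of $z$ in (5) proves the first claim.

Continue the minimizer of (5) by the plan that defines $F$. The result is a plan $z''$ with $\Psi(z'')\le V_N(x)$. Hence the convex set of plans from $x$ with $\Psi\le V_N(x)$ contains both $z''$ and $z$. If $h$ is a plan from $0$ with $\|h\|_t=e$, then $z+h$ is $0.1$-regular, and (7) and (9) give
$$\Psi(z+h)\ge\Psi(z)+e^2/2.42>V_N(x).$$
The convex set therefore lies within distance $e$ of $z$. Finally, $z''-z$ starts with $(0,\tilde u)$ and continues as a plan from $B\tilde u$, which proves (10). ∎

## IV. Main Results

We divide time into blocks $I_j=\{jT,\dots,(j+1)T-1\}$, $j\ge0$. The analysis rests on the quantity $\sum_{k\in I_j}|w(k)|_{k+1}$. We first show that the barrier controller is safe if this quantity is small. We then show that no controller is safe if it can be large.

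### A. An Implicit Tube

**Lemma 4.** *If $\sum_{k\in I_j}|w(k)|_{k+1}\le0.024$ for every $j$, then the closed loop satisfies $s_i(z(k))\ge0.9\,\hat s_{k,i}$ for all $k$ and $i$.*

*Proof.* Let $z^t$ be the optimal plan from $x(t)$ at time $t$, so that $z^0=\bar z$. The numbers $a_k=|w(k)|_{k+1}+e$ sum to at most $0.025$ over each block. We show by induction that, for $jT\le t\le(j+1)T$,
$$\|z^{jT}-\bar z\|_{jT}\le0.052,\qquad \|z^t-z^{jT}\|_t\le1.03\sum_{k=jT}^{t-1}a_k. \tag{11}$$

Suppose that (11) holds for some $t\in I_j$. Then
$$\|z^t-\bar z\|_t+1.03a_t\le0.078. \tag{12}$$
Hence $z^t$ is $0.088$-regular and $\|z^t\|_{t+T}\le0.088$, so Lemma 3 applies. The state $x(t+1)$ differs from the state predicted by $z^t$ by $B\tilde u+w(t)$, and $|B\tilde u+w(t)|_{t+1}\le a_t$.

Move the state along the segment from the predicted to the actual value, and follow its optimal plan at time $t+1$. At the start, this plan is the tail of $z^t$. As long as it is $0.1$-regular, Lemma 2 keeps it within $1.03a_t$ of that tail. By (12), it is then even $0.088$-regular. By continuity, it stays regular along the whole segment. This proves the second inequality of (11) at $t+1$.

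At the end of the block,
$$\|z^{(j+1)T}-\bar z\|_{(j+1)T}\le0.026+\|z^{jT}-\bar z\|_{(j+1)T}.$$
The last term is zero for $j=0$, and at most $0.026$ for $j\ge1$ by Lemma 2. This completes the induction. The claim follows from $z(t)=z^t_t+(0,\tilde u)$, (8), and (10). ∎

### B. A Limit for All Robust Controllers

We now define the controllers with which we compare. Let $\mathcal W_k\subset\mathbb R^n$, $k\ge0$, be sets with $0\in\mathcal W_k=-\mathcal W_k$.

**Definition 2.** The sets $\mathcal W_k$ are *manageable from $x_0$ at price $\Delta$* if there is a controller with the following property. For every disturbance with $w(k)\in\mathcal W_k$ that vanishes outside a single block, the resulting trajectory $z$ is admissible and $J(z)\le J^*(x_0)+\Delta$.

This controller may be nonlinear, have memory, and be tailored to the sets and to $x_0$. Any controller that is robustly safe for persistent disturbances qualifies, provided that its worst excess cost $\Delta$ over such bursts is finite.

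For an admissible square-summable sequence $z$, define
$$\mu(z)=\sum_{k<T}\sum_i\omega_i\frac{s_i(z_k)}{\bar s_{k,i}}+\frac{J(z-\bar z)}\varepsilon\ \ge0 .$$

**Lemma 5.** *Let $z^+$ and $z^-$ be admissible square-summable trajectories of (1) from $x_0$ under disturbances $w$ and $-w$. Then*
$$\mu(z^+)+\mu(z^-)\le2.1\,\nu T+\frac{J(z^+)+J(z^-)-2J(\bar z)}\varepsilon .$$

*Proof.* Put $\Lambda(z)=\sum_k\nabla\psi(\bar z_k)^\top(z_k-\bar z_k)$. Since $z^++z^--2\bar z$ is a plan from $0$, (7) gives $\Lambda(z^+)+\Lambda(z^-)=0$.

The quadratic cost contributes $(J(z)-J(\bar z)-J(z-\bar z))/\varepsilon$ to $\Lambda(z)$. For each $k<T$, the barrier contributes $\nu-\sum_i\omega_is_i(z_k)/\bar s_{k,i}$. For $k\ge T$, recentering gives $\nabla\hat B(\bar z_k)=\sum_i\omega_i(c_i\bar z_k/\bar s_{k,i})c_i^\top$. Thus $\nabla\hat B(\bar z_k)^\top\bar z_k\ge0$, and
$$|\nabla\hat B(\bar z_k)^\top h|\le\frac{\|\bar z_k\|_H}{0.99}\sum_i\omega_i|c_ih|\qquad\text{for all }h. \tag{13}$$
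By the Cauchy–Schwarz inequality, A2, and Lemma 2,
$$\sum_{k\ge T}\|\bar z_k\|_H\le\sqrt T\sum_{j\ge1}\|\bar z\|_{jT}\le0.02\sqrt T. \tag{14}$$
By (2), the barrier terms with $k\ge T$ therefore contribute at most $0.05\nu T$. Altogether,
$$\Lambda(z)\le1.05\nu T+(J(z)-J(\bar z))/\varepsilon-\mu(z).$$
Adding this for $z^+$ and $z^-$ proves the claim. ∎

The next lemma is the central step. It bounds the sum of all $T$ disturbances of a block at once, although the controller may react to each of them in an arbitrary way. Put $\Gamma=\nu T+\Delta/\varepsilon$.

**Lemma 6.** *Let the sets $\mathcal W_k$ be manageable from $x_0$ at price $\Delta$. Then, for every $j$ and all $w_k\in\mathcal W_k$,*
$$\sum_{k\in I_j}|w_k|_{k+1}\le12\,\Gamma\sqrt{\ln(2qT)} .$$

*Proof.* The proof has two parts. We extend plans by zero to earlier times and use the inner product $\langle\cdot,\cdot\rangle_0$ throughout.

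*i) A random disturbance that feedback cannot offset.* For $k\in I_j$, let $r^k$ be the least-norm plan from $w_k$ at time $k+1$. Let $g$ be a standard Gaussian vector in the span $E$ of these $T$ plans. Put $\zeta_k=\operatorname{sign}\langle g,r^k\rangle$, with $\operatorname{sign}0=1$. For $jT\le t\le(j+1)T$, let $z^{(t)}$ be the trajectory of the controller of Definition 2 when the disturbance equals $\zeta_kw_k$ for $jT\le k<t$ and is zero otherwise.

By causality, $z^{(k+1)}-z^{(k)}$ vanishes up to time $k$ and is a plan from $\zeta_kw_k$ at time $k+1$. Hence
$$z^{(k+1)}-z^{(k)}=\zeta_kr^k+h^k,$$
where $h^k$ is a plan from $0$ at time $k+1$. It is then also a plan from $0$ at every earlier time. Thus $h^k$ is orthogonal to $E_k=\operatorname{span}\{r^l:jT\le l\le k\}$.

Let $g'$ be the projection of $g$ onto $E_k$. The vector $h^k$ takes finitely many values and depends only on the signs $\zeta_l$ with $l\le k$, hence only on $g'$. Since $g-g'$ is centered and independent of $g'$,
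$$\mathbb E\langle g,h^k\rangle=\mathbb E\langle g-g',h^k\rangle=0 .$$
Put $z=z^{((j+1)T)}$ and $d=z-\bar z$. As $z^{(jT)}$ is deterministic, summing over the block gives
$$\mathbb E\langle g,d\rangle=\sum_{k\in I_j}\mathbb E|\langle g,r^k\rangle|=\sqrt{2/\pi}\,\sum_{k\in I_j}|w_k|_{k+1}. \tag{15}$$

*ii) An upper bound from admissibility.* The plan $\bar z$ is admissible, so $J(\bar z)\ge J^*(x_0)$. Applying Lemma 5 to the realized disturbance and its negative gives $\mu(z)\le2.1\Gamma$. Now
$$\langle g,d\rangle=\frac2\varepsilon\sum_kg_k^\top Md_k+\sum_{k,i}\omega_i\,\frac{c_ig_k}{\hat s_{k,i}}\,\frac{c_id_k}{\hat s_{k,i}}. \tag{16}$$
The first term is at most $\|g\|_0\sqrt{2\mu(z)}$. Since $\dim E\le T\le\Gamma/4$, its expectation is at most $1.03\Gamma$.

We treat the second term block by block. The sum of $\omega_i|c_id_k|/\hat s_{k,i}$ over $k\in I_l$ and all $i$ is at most $\nu T+\mu(z)\le3.1\Gamma$ for $l=0$. For $l\ge1$, it is at most $2.01\Gamma$ by (2) and A2.

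The variables $c_ig_k/\hat s_{k,i}$ are centered Gaussian and vanish before block $I_j$. By (8), their standard deviations on $I_l$ are at most $\sup\{\|f\|_{lT}:f\in E,\ \|f\|_0\le1\}$. For $l=j$ this is at most $1$. Every $f\in E$ follows the LQR from time $(j+1)T$ on, so by A2 it is at most $4^{-(l-j-1)}$ for $l>j$.

The expected largest absolute value of $qT$ centered Gaussian variables with standard deviations at most $1$ is at most $\sqrt{2\ln(2qT)}$. Consequently,
$$\mathbb E\langle g,d\rangle\le1.03\Gamma+\big(3.1+\tfrac43\cdot2.01\big)\Gamma\sqrt{2\ln(2qT)}\le9\,\Gamma\sqrt{\ln(2qT)},$$
where we used $qT\ge4$. Since $9\sqrt{\pi/2}<12$, the claim follows from (15). ∎

### C. Robust Constraint Satisfaction and Performance

**Theorem 1.** *Let Assumption 1 hold.*

*(i) Let $\mathcal W_k$ be any sets that are manageable from $x_0$ at price $\Delta$, and put*
$$\alpha=\frac1{500\,(\nu T+\Delta/\varepsilon)\sqrt{\ln(2qT)}}. \tag{17}$$
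*Then, for every disturbance with $w(k)\in\alpha\mathcal W_k$ for all $k\ge0$, the closed loop satisfies all state and input constraints at all times. More precisely, $s_i(z(k))\ge0.9\,\hat s_{k,i}$.*

*(ii) Without disturbances, the closed-loop cost is at most $J^*(x_0)+1.1\,\varepsilon\nu T$.*

*Proof.* Part (i) follows from Lemmas 4 and 6, because $12/500=0.024$.

For part (ii), apply Lemma 5 with $z^+=z^-$ equal to an arbitrary admissible plan from $x_0$. This gives $J(\bar z)\le J^*(x_0)+1.05\varepsilon\nu T$. By (6), the undisturbed closed loop $z$ is a plan with $\Psi(z)\le V_N(x_0)$. Lemma 3 yields $\Psi(z)\le\Psi(\bar z)+e^2$ and $\|z-\bar z\|_0\le e$. Using convexity of $\hat B$ and then (8), (13), and (14), we obtain
$$\frac{J(z)-J(\bar z)}\varepsilon\le e^2+\sum_k\nabla\hat B(\bar z_k)^\top(\bar z_k-z_k)\le e^2+1.03\,\nu Te\le0.05\,\nu T .\qquad∎$$

The same feedback serves all disturbance sets. The system matrices, the geometry of $\mathcal Z$, and the distance of $x_0$ from infeasibility enter (17) only through $\nu$, $T$, and the price $\Delta$.

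The theorem also gives the barrier weight a meaning. The controller gives up at most $1.1\varepsilon\nu T$ in nominal cost. In return, it is within a factor $1000\,\nu T\sqrt{\ln(2qT)}$ of every robust design whose price is at most $\varepsilon\nu T$. The factor $\nu T$ cannot be avoided by any controller that does not know the sets.

**Theorem 2.** *Let $m\ge1$ and $\tau\ge\log_2(2m)$ be integers. There is a problem that satisfies Assumption 1 with $q=\nu=4m+2$ and $T=16\tau$ and has the following property. For every controller there are sets $\mathcal W_k$, manageable from $x_0$ at price $\Delta=\varepsilon$, such that the controller violates a constraint under some disturbance with*
$$w(k)\in\frac{200}{\nu T}\,\mathcal W_k\qquad\text{for all }k.$$

The proof is given in Section V-B. It uses sets that vary in time, and we make no optimality claim for the smaller class of constant sets.

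### D. Operation Around the Set Point

The settling time $T$ grows with the sampling rate. We now show that it plays no role in the robustness factor around the set point. Here the comparison holds for each individual disturbance sequence, and no symmetry is needed.

**Definition 3.** An initial state $x^\circ$ and a disturbance sequence $w$ are *survivable with stage cost $\bar\ell$* if some input sequence produces a trajectory $z^\circ$ of (1) in $\mathcal Z\cap\{\ell\le\bar\ell\}$, and each $z^\circ_t$ is the first element of an undisturbed trajectory in the same set.

The inputs may be chosen with knowledge of the whole sequence $w$. The second condition only forbids relying on future disturbances for safety.

**Theorem 3.** *Let Assumption 1 hold for the initial state $0$. Let $(x^\circ,w)$ be survivable with stage cost $\bar\ell$, and let*
$$0\le\alpha\le\frac1{15\,(2n+1)^4\sqrt{\nu^2+2\bar\ell/\varepsilon}} .$$
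*Then the closed loop with initial state $\alpha x^\circ$ and disturbance $\alpha w$ satisfies all constraints strictly at all times.*

*Proof.* Here $\bar z=0$ and $H_k=H$ for all $k$. Put $\theta=2n+1$, $\rho=1/(10\theta^2)$, and $G=\sqrt{\nu^2+2\bar\ell/\varepsilon}$. Let $S=H_{uu}+B^\top PB$, where $H_{uu}$ is the input block of $H$, and let $v(z)=S^{1/2}(u-Kx)$. The Riccati equation reads
$$z^\top Hz'+(Ax+Bu)^\top P(Ax'+Bu')=x^\top Px'+v(z)^\top v(z'). \tag{18}$$
Let $(\Theta_kv)_{k\ge0}$ be the plan from $0$ with $v(z_0)=v$ and $v(z_k)=0$ for $k\ge1$. The Appendix shows that
$$\sum_{k\ge0}\|H^{1/2}\Theta_k\|\le\theta. \tag{19}$$
By linearity, every trajectory of (1) satisfies
$$z_k=z_k^L+\sum_{l=0}^k\Theta_{k-l}\,v(z_l), \tag{20}$$
where $z^L$ is the LQR trajectory for the same initial state and disturbance. If a trajectory is bounded and undisturbed from time $t$ on, summing (18) against $(\Theta_kv)_k$ gives
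$$v(z_t)=\sum_{k\ge0}\Theta_k^\top Hz_{t+k}. \tag{21}$$

*i) The LQR trajectory is small.* Let $z^{L,t}$ be the LQR trajectory from $x^\circ$ when the disturbance is $w(0),\dots,w(t-1)$ and zero afterwards. Compare it with the trajectory that follows $z^\circ$ up to time $t$ and then the continuation from Definition 3. By (2), each element of the latter starts an undisturbed trajectory whose elements have $H$-norm at most $G$. By (19) and (21), each element therefore has $|v|\le\theta G$. Now (20) gives
$$\alpha\|z^{L,t}_k\|_H\le\alpha(1+\theta^2)G\le0.75\rho\qquad\text{for all }k,t. \tag{22}$$

*ii) Small optimal plans nearly follow the LQR.* Call a plan *small* if $\|z_k\|_H\le\rho$ for all $k$. Along such a plan,
$$\nabla\psi(z_k)-Hz_k=\sum_i\omega_i\frac{(c_iz_k)^2}{1-c_iz_k}\,c_i^\top .$$
The product of this vector with any $h$ is at most $\rho^2\|h\|_H/(1-\rho)$ in absolute value. If the plan is optimal, (7) gives $\sum_l\Theta_l^\top\nabla\psi(z_{k+l})=0$. Subtracting this from (21) yields
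$$|v(z_k)|\le\frac{\theta\rho^2}{1-\rho}\le\frac\rho{9\theta}. \tag{23}$$
A small optimal plan at time $t$ is $0.09$-regular. By Lemma 2, it satisfies $\|z\|_{t+T}^2\le T\rho^2+\frac14\|z\|_{t+T}^2$. So Lemma 3 applies, and (10) gives
$$|S^{1/2}\tilde u|\le e\le\rho/(20\theta). \tag{24}$$

*iii) Induction.* Suppose that the optimal plans from $x(0),\dots,x(t)$ are small. For $\lambda\in[0,1]$, consider the following trajectory. It agrees with the closed loop before time $t$. At time $t$, it uses the first input of the optimal plan plus $\lambda\tilde u$ and receives the disturbance $\lambda\alpha w(t)$. It then follows the optimal plan from the state reached.

Its LQR part in (20) is $\alpha((1-\lambda)z^{L,t}+\lambda z^{L,t+1})$. If its final plan is small, (23) and (24) give $|v|\le\rho/(6\theta)$ at all times. By (19), (20), and (22), all its elements then have $H$-norm at most $0.75\rho+\rho/6<\rho$.

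For $\lambda=0$, the final plan is the tail of a small plan. By continuity, it stays small up to $\lambda=1$. Thus the optimal plan from $x(t+1)$ is small and $\|z(t)\|_H<\rho$. The same argument along the initial states $\lambda\alpha x^\circ$ starts the induction. By (8), all slacks exceed $1-\rho$. ∎

**Corollary 1.** *Let Assumption 1 hold for $x_0=0$, let $\varepsilon\ge\max_{\mathcal Z}\ell$, and let $\mathcal W$ be any set containing the origin. If some controller satisfies the constraints for all disturbances in $\mathcal W$, then the closed loop does so for all disturbances in $\mathcal W/(16\,\nu(2n+1)^4)$.*

*Proof.* The controller is safe for each disturbance sequence in $\mathcal W$ and for all its truncations. Hence each such sequence is survivable with $\bar\ell=\varepsilon$. Since $\nu\ge4$, we have $15\sqrt{\nu^2+2}\le16\nu$, and Theorem 3 applies. ∎

## V. Design Aspects and Example

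### A. Overall MPC Design Procedure

**Step 1: Barrier weight.** Choose $\varepsilon$ according to the nominal cost that may be given up, see Theorem 1(ii).

**Step 2: Relaxation.** Choose $\delta$ by Lemma 1, or check A1 on the nominal trajectory.

**Step 3: Horizon.** Read off $T$ from the nominal trajectory and the LQR, and choose $N$ by A3.

**Step 4: Certification.** If disturbance sets become known later, check the condition of Lemma 4. The norms $|\cdot|_k$ come from a single Riccati recursion, and the controller stays unchanged. This test avoids the worst-case estimate of Lemma 6.

Because of the relaxation, the feedback remains defined after disturbances that exceed these bounds. Because it is static, Theorem 1 applies anew from any later state that satisfies Assumption 1.

### B. Example and Proof of Theorem 2

Consider a plant with states $\xi\in\mathbb R$ and $y\in\mathbb R^m$,
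$$\xi^+=2\xi+\frac1m\sum_{i=1}^mu_i,\qquad y^+=u+w_y .$$
Every state and input component is constrained to $[-1,1]$, and all $\omega_i$ equal $1$. Put
$$\eta=\frac{2^{-\tau}}m,\qquad x_0=(-1+\eta,\,0),\qquad \varepsilon=1,\qquad \delta=\frac\eta{20\tau q},$$
and let $\ell(z)=\gamma|z|^2$ with $\gamma=1/(5\tau(2m+1))$. An admissible trajectory that vanishes from time $5\tau$ on then costs at most $1$. The distance $p=\xi+1$ obeys
$$p^+=2p-\frac1m\sum_i(1-u_i). \tag{25}$$

*i) A recovery maneuver.* Start from $p\in[\eta,\frac23)$. While $p<\frac23$, apply $u_i=1-p/2$ for all $i$, so that $p^+=\frac32p$. Then apply $u_i=-2\xi$ once, and zero afterwards. The first phase has at most $\log_{3/2}(1/\eta)\le4\tau-2$ steps, so the trajectory vanishes after $4\tau$ steps. When started at $x_0$, it has all slacks at least $\eta/2$. Lemma 1 therefore gives A1.

*ii) The settling time.* By uniqueness, all inputs of $\bar z$ at time $k$ have a common value $u_k=\xi_{k+1}-2\xi_k$. The cost is
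$$\sum_k\big(\chi(\xi_k)+2m\chi(u_k)\big),\qquad \chi(a)=\gamma a^2+b(1-a)+b(1+a),$$
where $\chi$ is even and strictly convex. Replacing every $\xi_k$ by $-|\xi_k|$ does not increase any $|u_k|$, so $\xi_k\le0$. Differentiating with respect to $\xi_{k+1}$ then gives $\chi'(u_k)\ge2\chi'(u_{k+1})$.

If some $u_k$ were negative, all later inputs would be negative. Then $\xi_k=-\sum_{l\ge k}2^{k-l-1}u_l$ would be positive, which is impossible. Hence $u_k\ge0$, and A1 yields
$$2u_k\le\chi'(u_k)\le2^{-k}\chi'(u_0)\le2^{-k}/(2\delta).$$
So every component of $\bar z_k$ is at most $2^{-k}/(2\delta)$ in absolute value. Since $H\preceq3I$,
$$\sum_{k\ge T}\|\bar z_k\|_H^2\le(2m+1)4^{-T}/\delta^2 .$$
This is at most $10^{-4}$ for $T=16\tau$, because
$$100\sqrt{2m+1}/\delta\le24000\,\tau m^32^\tau\le2^{5\tau+11}.$$

The same argument with $\chi(a)=a^2$ shows that the LQR gives $\xi^+=\beta\xi$ with $0\le\beta\le\frac12$. Its inputs do not depend on $y$, so $z_{k+1}=\beta z_k$ for $k\ge1$. Thus $\|A_K^kx\|_P\le2^{1-k}\|x\|_P$, and A2 holds. We choose $N$ according to A3.

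*iii) Manageable sets.* Fix a time $k<\tau$ and a channel $i$. Let $\mathcal W_k$ consist of zero and the two disturbances of size $2^{k-\tau}$ acting on $y_i$. Let all other sets be $\{0\}$.

A controller that knows $(k,i)$ sets all inputs to $1$ up to time $k$, except for $u_i(k)=1-2^{k-\tau}$. Then $y_i(k+1)\in[0,1]$, and (25) gives $p(k+1)=2^k\eta\in[\eta,\frac12]$. It finishes with the recovery maneuver. These sets are therefore manageable at price $1=\varepsilon$.

*iv) A controller that does not know $(k,i)$.* Run an arbitrary controller without disturbances. If it violates a constraint, the claim holds. Otherwise $p(\tau)\ge0$, which by (25) means
$$\sum_{k<\tau}\sum_{i=1}^m2^{\tau-k}(1-u_i(k))\le2 .$$
So some pair $(k,i)$ satisfies $1-u_i(k)\le2^{k-\tau}\cdot2/(m\tau)$. Take the sets of part iii) for this pair. Since $\nu T\le96m\tau$, the number $\alpha=200/(\nu T)$ exceeds $2/(m\tau)$. The disturbance $\alpha2^{k-\tau}$ on $y_i$ at time $k$ leaves the inputs up to time $k$ unchanged and gives $y_i(k+1)>1$. ∎

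## VI. Conclusion

Nominal relaxed barrier function based MPC tolerates an explicit fraction of the disturbances that any causal controller can handle, and it needs no model of them. For symmetric time-varying disturbance sets, this fraction is the best possible up to a constant and the square root of a logarithm. Around the set point, it is independent of the system matrices and the sampling rate.

We have not optimized the numerical constants, and the worst-case factors will be conservative for most plants. It remains open whether the logarithm in (17) is necessary, what the correct power of $n$ in Theorem 3 is, and what can be guaranteed for horizons shorter than those in A3.

## Appendix

We prove (19). Summing (18) with $z=z'$ shows that convolution with $(H^{1/2}\Theta_k)_k$ is an isometry on square-summable sequences. In particular, $\|H^{1/2}\Theta_0\|\le1$.

The block Hankel matrix $(H^{1/2}\Theta_{i+j+1})_{i,j\ge0}$ maps the inputs before time $0$ to the outputs from time $0$ on. It therefore has norm at most $1$. It factors through the state, so its rank is at most $n$, and hence so is its nuclear norm.

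For each diagonal block, choose left and right unit vectors that attain its norm. These vectors form two orthonormal families, so the norms of the diagonal blocks sum to at most the nuclear norm. The same holds for the first superdiagonal. These two diagonals contain the blocks with odd and with positive even index, respectively. The sum in (19) is thus at most $1+2n$. ∎

## References

[1] P. O. M. Scokaert and D. Q. Mayne. Min-max feedback model predictive control for constrained linear systems. *IEEE Trans. Automatic Control*, 43, 1998.

[2] D. Q. Mayne, M. M. Seron, and S. V. Raković. Robust model predictive control of constrained linear systems with bounded disturbances. *Automatica*, 41, 2005.

[3] P. J. Goulart, E. C. Kerrigan, and J. M. Maciejowski. Optimization over state feedback policies for robust control with constraints. *Automatica*, 42, 2006.

[4] G. Grimm, M. J. Messina, S. E. Tuna, and A. R. Teel. Examples when nonlinear model predictive control is nonrobust. *Automatica*, 40, 2004.

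[5] D. A. Allan, C. N. Bates, M. J. Risbeck, and J. B. Rawlings. On the inherent robustness of optimal and suboptimal MPC. TWCCC Technical Report 2016-01, 2016.

[6] A. G. Wills and W. P. Heath. Barrier function based model predictive control. *Automatica*, 40, 2004.

[7] C. Feller and C. Ebenbauer. Relaxed logarithmic barrier function based model predictive control of linear systems. arXiv:1503.03314, 2015.

[8] C. Feller and C. Ebenbauer. Input-to-state stability properties of relaxed barrier function based MPC. *IFAC Conference on Nonlinear Model Predictive Control*, 2015.

[9] C. Feller and C. Ebenbauer. A stabilizing iteration scheme for model predictive control based on relaxed barrier functions. *Automatica*, 80, 2017.

[10] P. Petsagkourakis, W. P. Heath, J. Carrasco, and C. Theodoropoulos. Robust stability of barrier-based model predictive control. *IEEE Trans. Automatic Control*, 66(4):1879–1886, 2021.

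[11] M. Castroviejo-Fernandez and J. Leung. Relaxed barrier function based model predictive control with hard input constraints. *IEEE Control Systems Letters*, 9:2927–2932, 2025.

[12] D. Pfrommer, S. Padmanabhan, K. Ahn, J. Umenberger, T. Marcucci, Z. Mhammedi, and A. Jadbabaie. Improved sample complexity of imitation learning for barrier model predictive control. arXiv:2410.00859, 2024.

[13] J. Köhler and M. N. Zeilinger. A model predictive control framework with robust stability guarantees under unbounded disturbances. arXiv:2207.10216.

[14] G. Goel and B. Hassibi. Competitive control. arXiv:2107.13657, 2021.

[15] O. Sabag, S. Lale, and B. Hassibi. Optimal competitive-ratio control. arXiv:2206.01782, 2022.

[16] Y. Lin, Y. Hu, H. Sun, G. Shi, G. Qu, and A. Wierman. Perturbation-based regret analysis of predictive control in linear time varying systems. arXiv:2106.10497, 2021.

[17] A. Martin, L. Furieri, F. Dörfler, J. Lygeros, and G. Ferrari-Trecate. On the guarantees of minimizing regret in receding horizon. arXiv:2306.14561, 2023.

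[18] G. Sonnevend. An "analytical centre" for polyhedrons and new classes of global algorithms for linear (smooth, convex) programming. In *System Modelling and Optimization*, Springer, 1986.

[19] Y. Nesterov and A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

[20] Y. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. *Optimization Methods and Software*, 9, 1998.

[21] S. Boyd and J. Doyle. Comparison of peak and RMS gains for discrete-time systems. *Systems & Control Letters*, 9, 1987.
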